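\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{tm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{cy}{Corollary}
\newtheorem{lm}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\Hb}{\bar{\mathcal H}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\PP}{\mathcal P}
\newcommand{\spr}{\operatorname{sp}}

\title{Every loglinear model of neural synchrony arises from a regular point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchrony among neurons is often assessed by cutting time into short bins and fitting a loglinear model whose main effects depend on each neuron's own history and whose interactions do not depend on history. Kass, Kelly and Loh (2011) justified such models in continuous time by letting several neurons fire at exactly the same instant. Their theorem covers only interactions whose associated cumulants are nonnegative, which excludes any deficit of synchrony. We remove both the sign restriction and the simultaneous spikes. For any number of neurons and any positive, Lipschitz interaction coefficients of all orders, we construct a regular point process whose binned probabilities follow the loglinear model at least as accurately as in the earlier theorem. Its cross-neuron effects are bounded and are forgotten after a silence of one bin width. The process does not refer to the bin edges, and the approximation is uniform over spiking histories and placements of the grid. We also show that the time scale of one bin cannot be shortened. In the time-homogeneous case, the models covered by the earlier theorem are exactly those obtainable from cross-neuron effects on arbitrarily short time scales.
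\end{abstract}

\section{Introduction}\label{sec:intro}

Neurons fire in continuous time, but evidence that they fire together is usually collected in discrete time. The recording is divided into bins a few milliseconds wide, and the pattern of spikes within a bin is described by a loglinear model [Martignon et al.\ (2000), Schneidman et al.\ (2006)]. To interpret the fit, one would like to know that some continuous-time process produces these bin probabilities. That process should not depend on where the analyst has put the bin edges.

Kass, Kelly and Loh (2011), hereafter KKL, supplied such a process for loglinear models with time-varying and history-dependent firing rates. They introduced marked point processes, indexed by the bin width $\delta$, in which $k$ neurons fire simultaneously at a rate of order $\delta^{k-1}$. Their Theorem~3 shows that, after binning, the interaction coefficients are asymptotically free of the spiking history. This property allows rare joint spikes to be pooled across histories, and it underlies the methods of Kelly and Kass (2012).

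The theorem has two limitations. First, it relies on exactly simultaneous spikes. KKL suggested that ordinary point processes with cross-neuron effects on a short time scale might serve instead, and left the relation between the two approaches as an open problem. Second, the rate of a simultaneous event cannot be negative. Their processes can therefore add coincidences but cannot remove them, and independence lies on the boundary of the class of models covered. This matters in applications. One of the log interactions that KKL report is $0.06\pm0.15$, and their theorem provides no process for the negative values consistent with this estimate.

In this paper we show that every loglinear model of this type comes from a regular point process, meaning one without simultaneous spikes. We also find the time scale that is needed, and we identify the models of KKL as the limiting case in which that time scale shrinks to zero.

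Related work has addressed different questions. Solo (2007) and Ba, Temereanca and Brown (2014) develop likelihoods and algorithms for processes with simultaneous events. Constructions based on shared Poisson events, with or without jitter, produce nonnegative cumulants [Johnson and Goodman (2009), Trousdale et al.\ (2013)]. Cessac, Le Ny and L\"ocherbach (2017) and Uda and Koyama (2026) start from a fine-scale process and study the effect of binning it, whereas we start from the binned model. Prescribing correlation functions at low density is a classical problem in statistical mechanics [see Kuna, Lebowitz and Speer (2007)], and we borrow the use of cumulant densities from that literature. We know of no earlier solution to the problem treated here.

\subsection{A motivating example}\label{sec:example}

Take two neurons whose rates are locally constant. Suppose that a spike of either one multiplies the intensity of the other by $q(x)$ at lag $x\delta$, where $q(x)=1$ for $x\ge1$. Relative to independence, and to leading order in $\delta$, the probabilities of spikes in the same bin and in adjacent bins are multiplied by
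\[
1+2\int_0^1(1-x)\{q(x)-1\}\,dx
\qquad\text{and}\qquad
1+\int_0^1x\{q(x)-1\}\,dx .
\]
The loglinear model requires the first factor to equal a given number $\zeta$. It requires the second to equal $1$, since a neuron's firing probability may not depend on the other neuron's binned past. Pure excitation and pure inhibition both violate the second requirement. However, $q(x)=1+(\zeta-1)(2-3x)$ satisfies both requirements, and it is positive on $[0,1]$ for $1/2<\zeta<2$. A deficit of synchrony can thus be produced by inhibition followed by a rebound.

Two difficulties arise in general. With many neurons there is one constraint for every way of spreading a burst over consecutive bins, and all of them must be met by positive intensities. Also, near the end of a refractory period an intensity changes by a large factor within one bin. A spike is then far from uniformly distributed in its bin, and the cancellation above fails.

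\subsection{Overview of approach}\label{sec:overview}

Let $V=\{1,\ldots,\nu\}$ label $\nu\ge2$ neurons observed on $[0,T)$. Write $\HH^i_t$ for the set of spike times of neuron $i$ before $t$, and $\HH_t=(\HH^1_t,\ldots,\HH^\nu_t)$. A grid with offset $a\in[0,\delta)$ has edges $a+m\delta$, $m=0,1,\ldots$. If $a>0$, it begins with a short bin $[0,a)$. The binned histories $\Hb^i_t$ and $\Hb_t$ are obtained by moving each spike to the left end of its bin. For a grid point $t$ and a nonempty set $A\subseteq V$, put
\[
P^A(t|\Hb_t)=P\bigl(\text{every neuron in $A$ fires in }[t,t+\delta)\,\big|\,\Hb_t\bigr).
\]

We are given individual intensities $\lambda^i(t|\HH^i_t)$ and interaction coefficients $\zeta_B(t)$, $|B|\ge2$. Write $\lb_i=\lambda^i(t|\Hb^i_t)$. The loglinear model is
\begin{equation}\label{eq:model}
P^A(t|\Hb_t)\approx\delta^{|A|}Z_A(t)\prod_{i\in A}\lb_i,
\qquad
Z_A(t)=\prod_{B\subseteq A,\ |B|\ge2}\zeta_B(t).
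\end{equation}
Let $\PP(A)$ be the set of partitions of $A$, and define the \emph{cumulants} $\gamma_B(t)$ recursively by
\begin{equation}\label{eq:gamma}
Z_A(t)=\sum_{\pi\in\PP(A)}\prod_{B\in\pi}\gamma_B(t).
\end{equation}
In particular $Z_{\{i\}}=\gamma_{\{i\}}=1$.

In the KKL process, the neurons of $B$ fire together with intensity $\delta^{|B|-1}\gamma_B(t)\prod_{i\in B}\lambda^i(t|\HH^i_t)$. Their Theorem~3 states that \eqref{eq:model} then holds with error $O(\delta^{|A|+1})$, provided the $\lambda^i$ are continuously differentiable and have a refractory period. The process requires
\begin{equation}\label{eq:cone}
\gamma_B(t)\ge0\qquad\forall B\subseteq V,\ t\in[0,T].
\end{equation}
For a pair this means $\zeta_{12}\ge1$. For a triple it also means $\zeta_{123}\zeta_{12}\zeta_{13}\zeta_{23}\ge\zeta_{12}+\zeta_{13}+\zeta_{23}-2$.

To dispense with \eqref{eq:cone}, we first solve the problem for constant rates. We then write the solution as a superposition of localized kernels, each of which behaves exactly like a simultaneous spike under every placement of the grid. Because this property is exact, it survives when the kernels are weighted by rapidly varying intensities.

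Section~\ref{sec:framework} defines the class of processes. Section~\ref{sec:main} gives the main theorem and the construction, Section~\ref{sec:range} treats the time scale, and Section~\ref{sec:discussion} contains a discussion. Proofs are in the Appendix.

\section{A regular point process framework}\label{sec:framework}

We assume the following throughout.

\medskip
\noindent\textit{Condition} (A). There is $\theta>0$ such that $\lambda^i(t|\HH^i_t)=0$ whenever $t-s\le\theta$ for some $s\in\HH^i_t$.

\smallskip
\noindent\textit{Condition} (B). There are $\Lambda,L\ge1$ such that, for all $i$ and $n\ge0$, the function $\lambda^i(t|\{s_1,\ldots,s_n\})$ takes values in $[0,\Lambda]$ and is $L$-Lipschitz in the maximum norm on the simplex $0\le s_1\le\cdots\le s_n\le t\le T$.

\smallskip
\noindent\textit{Condition} (C). Each $\zeta_B$ is positive and Lipschitz on $[0,T]$.
\medskip

Condition (A) is Condition (III) of KKL. Condition (B) follows from their Condition (IV), since we may set $\lambda^i=0$ after $\lceil T/\theta\rceil$ spikes. We always take $(\nu+1)\delta\le\theta$, so no neuron fires twice within $\nu+1$ consecutive bins.

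Fix $r\in(0,1]$. Starting from time $t$, step backward through the spikes of the whole ensemble for as long as each step is shorter than $r\delta$. The spikes reached form the \emph{chain} at $t$. A chain contains at most one spike from each neuron.

A \emph{model of range $r$} is a family of regular point processes, indexed by all sufficiently small $\delta$, in which neuron $i$ has conditional intensity
\begin{equation}\label{eq:intensity}
\lambda(t,(i)|\HH_t)=\lambda^i(t|\HH^i_t)\,f_\delta(t,i|\HH_t),
\end{equation}
and the cross-neuron factor $f_\delta$ satisfies two requirements:
\begin{itemize}
\item[(R1)] $1/M\le f_\delta\le M$, for a constant $M$ that does not depend on $\delta$.
\item[(R2)] If the chain is empty, $f_\delta=1$. Otherwise $f_\delta$ depends on $\HH_t$ only through the histories of neuron $i$ and of the neurons in the chain.
\end{itemize}
Thus cross-neuron effects are forgotten after any silence of length $r\delta$. A model of range $r$ is also a model of every larger range. No grid appears in the definition.

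We use the usual likelihood formula [Daley and Vere-Jones (2003), Section 7.3]. Given $\HH_\sigma$, the density for observing exactly the spikes $(s_1,i_1),\ldots,(s_n,i_n)$ in $[\sigma,\tau)$ is
\begin{equation}\label{eq:lik}
\prod_{l=1}^n\lambda(s_l,(i_l)|\HH_{s_l})\,
\exp\Bigl\{-\sum_{i\in V}\int_\sigma^\tau\lambda(s,(i)|\HH_s)\,ds\Bigr\}.
\end{equation}
By (R1), the exponential factor is $1+O(\delta)$ uniformly when $\tau-\sigma=O(\delta)$.

Let $\mathcal T_a$ be the set of grid points $t=a+m\delta$ with $t+\delta\le T$, where we require $m\ge\nu$ if $a>0$. This last requirement only excludes the bins affected by the short initial bin. For the grid of KKL, which has $a=0$, nothing is excluded.

\section{Theoretical results: Arbitrary interactions}\label{sec:main}

\subsection{Regular point processes and loglinear modeling}

\begin{tm}\label{tm:main}
Under Conditions \textup{(A)--(C)}, there exist a model of range $1$ and constants $C,\delta_0>0$ with the following property. For every $\delta\le\delta_0$, every offset $a\in[0,\delta)$, every $t\in\mathcal T_a$, every binned history $\Hb_t$ of positive probability and every nonempty $A\subseteq V$,
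\begin{equation}\label{eq:main}
\Bigl|P^A(t|\Hb_t)-\delta^{|A|}Z_A(t)\prod_{i\in A}\lb_i\Bigr|
\le C\delta^{|A|}\Delta_A,
\qquad
\Delta_A=\prod_{i\in A}(\lb_i+\delta)-\prod_{i\in A}\lb_i .
\end{equation}
In particular, the error is $O(\delta^{|A|+1})$ uniformly.
\end{tm}

This is the conclusion of KKL's Theorem~3, obtained without \eqref{eq:cone} and without simultaneous spikes. No restriction on the interactions remains apart from Condition (C), and $Z_A>0$ is already needed for the logarithms in a loglinear model to exist. The remainder in \eqref{eq:main} is also sharper than $O(\delta^{|A|+1})$ when several of the intensities are small.

The coefficients of the loglinear model induced by a process are defined, as in KKL, by
\[
\delta^{-|A|}P^A(t|\Hb_t)=\prod_{\varnothing\ne B\subseteq A}\zeta_B(t|\Hb_t).
\]

\begin{cy}\label{cy:coef}
For the model in Theorem~\ref{tm:main} there is a constant $C'$ such that, whenever $|A|\ge2$ and $\min_{i\in A}\lb_i\ge C'\delta$,
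\[
\bigl|\log\zeta_A(t|\Hb_t)-\log\zeta_A(t)\bigr|\le\frac{C'\delta}{\min_{i\in A}\lb_i}.
\]
\end{cy}

The interactions are therefore asymptotically independent of history, whatever their signs. This holds even though a spike of one neuron can change the intensity of another by a factor that does not tend to $1$.

\subsection{Case of constant rates}

In this subsection time is measured in units of $\delta$. For $A\subseteq V$ let $\one=(1,\ldots,1)\in\R^A$, and call a function on $\R^A$ \emph{invariant} if it is unchanged by adding multiples of $\one$ to its argument. Let $\Omega_A$ be the open, invariant set of $u\in\R^A$ for which all gaps between consecutive ordered coordinates are less than $r$. The gaps of length at least $r$ split any $u$ into \emph{components}.

For $m\in\ZZ^A$, let $Q_m=\prod_{j\in A}[m_j,m_j+1)$, and let $Z[m]$ be the product of $Z_B$ over the level sets $B$ of $m$. We call $m$ \emph{normalized} if $\min_jm_j=0$. A \emph{template of range $r$} for the values $(Z_A)$ is a family of invariant Borel functions $g_A$ on $\R^A$, with $g_\varnothing=g_{\{i\}}=1$, such that
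\begin{itemize}
\item[(T1)] $0<\inf g_A\le\sup g_A<\infty$;
\item[(T2)] $g_A(u)=g_B(u_B)\,g_{A\setminus B}(u_{A\setminus B})$ whenever $\min_{j\in A\setminus B}u_j-\max_{j\in B}u_j\ge r$;
\item[(T3)] $\int_{Q_m}g_A=Z[m]$ for all $m\in\ZZ^A$.
\end{itemize}

Define cumulant densities $c_B$ by $g_A=\sum_{\pi\in\PP(A)}\prod_{B\in\pi}c_B$. Then $c_A$ vanishes off $\Omega_A$, by induction on $|A|$. Indeed, at a gap as in (T2), the partitions with no block crossing the gap already sum to $g_Bg_{A\setminus B}=g_A$, and every proper block that crosses it contributes zero. Moreover, (T3) for all $A$ is equivalent to
\begin{equation}\label{eq:cbox}
\int_{Q_m}c_A=\gamma_A\,1\{m\text{ is constant}\}\qquad\text{for all $A$ and $m\in\ZZ^A$},
\end{equation}
because $\int_{Q_m}g_A$ and $Z[m]$ are obtained from the two sides of \eqref{eq:cbox} by the same invertible sum over partitions.

A \emph{continuous family} of templates consists of a template $g^t$ for $(Z_A(t))$ at each $t\in[0,T]$, with $t\mapsto g^t_A$ continuous in the supremum norm.

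\begin{lm}\label{lm:template}
A continuous family of templates of range $r$ exists in each of the following cases:
\begin{itemize}
\item[(i)] $r=1$;
\item[(ii)] $r=1/n$ for a positive integer $n$, and $\sum_{\pi\in\PP(A)}\prod_{B\in\pi}n^{|B|-1}\gamma_B(t)>0$ for all $A$ and $t$;
\item[(iii)] $\nu=2$ and $\min_t\zeta_{12}(t)>1-r$.
\end{itemize}
If the $\zeta_B$ are constant, the family can be taken constant in $t$.
\end{lm}

The next lemma upgrades \eqref{eq:cbox}, which relies on constant rates, to an identity for a single localized kernel at every offset.

\begin{lm}\label{lm:kernel}
Given a continuous family of templates of range $r$, there are a constant $R$, a probability density $b$ supported in $[-2,2]$, and bounded functions $\kappa^t_A$ on $\R^A$, $|A|\ge2$, that vanish off $\Omega_A\cap[-R,R]^A$ and satisfy
\begin{align}
\int_\R\kappa^t_A(u-x\one)\,dx&=c^t_A(u),\label{eq:k1}\\
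\int_{Q_m+x\one}\kappa^t_A&=\gamma_A(t)\,b(x)\,1\{m=0\}\label{eq:k2}
\end{align}
for all $u\in\R^A$, all $x\in\R$ and all normalized $m$. The kernel $\kappa^t_A$ is a fixed linear function of $c^t_A$, and it is continuous in $t$ in the supremum norm.
\end{lm}

\subsection{Case of history-dependent rates}

We return to the original time units. For $x\notin[0,T]$, give $g^x$, $c^x$, $\kappa^x$ and $\gamma_B(x)$ their values at the nearest endpoint. Let $w_j\colon\R\to[0,\Lambda]$, $j\in V$, be $L$-Lipschitz functions. For a constant $K$, put $v_j=(w_j-K\delta)_+$. Define $\Gamma_{\{j\}}=w_j$ and
\begin{equation}\label{eq:G}
\begin{aligned}
\Gamma_B(s)&=\frac1\delta\int_\R\kappa^x_B\Bigl(\frac{s-x\one}{\delta}\Bigr)\prod_{j\in B}v_j(x)\,dx,\qquad|B|\ge2,\\
G_A(s)&=\sum_{\pi\in\PP(A)}\prod_{B\in\pi}\Gamma_B(s_B),\qquad G_\varnothing=1 .
\end{aligned}
\end{equation}
Using $v_j$ in place of $w_j$ turns off the interactions of a neuron whose intensity is nearly zero. This keeps $G_A$ nonnegative.

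\begin{lm}\label{lm:G}
There are constants $K$ and $M_0$ such that the following hold for all sufficiently small $\delta$, uniformly over the functions $w_j$.
\begin{itemize}
\item[(i)] $G_A(s)=G_B(s_B)\,G_{A\setminus B}(s_{A\setminus B})$ whenever $\min_{j\in A\setminus B}s_j-\max_{j\in B}s_j\ge r\delta$.
\item[(ii)] $M_0^{-1}\prod_{j\in A}w_j(s_j)\le G_A(s)\le M_0\prod_{j\in A}w_j(s_j)$.
\item[(iii)] Let $I_B(t)=\int_{[t,t+\delta)^B}G_B$. For disjoint sets $B_1,\ldots,B_n$ with union $A$, and distinct points $t_1,\ldots,t_n$ of any grid,
\[
\int_{\prod_l[t_l,t_l+\delta)^{B_l}}G_A=\prod_{l=1}^nI_{B_l}(t_l).
\]
\end{itemize}
\end{lm}

We can now define the process. A history $h$ of neuron $j$ determines a function $w_j$ as follows. Put $w_j(x)=\lambda^j(x|h)$ from the last spike of $h$ up to $T$, put $w_j=0$ before that spike, and continue $w_j$ as a constant after $T$. If $h$ is empty, put $w_j=\lambda^j(\cdot|\varnothing)$ on $[0,T]$ and continue it as a constant on both sides. By (A) and (B), $w_j$ is $L$-Lipschitz.

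Suppose that the chain at time $t$ consists of spikes of the neurons $j\in B$ at times $s_j$. For $j\in B$ let $w_j$ be determined by $\HH^j_{s_j}$, and for $i\notin B$ let $w_i$ be determined by $\HH^i_t$. In \eqref{eq:intensity}, take
\begin{equation}\label{eq:f}
f_\delta(t,i|\HH_t)=\frac{G_{B\cup\{i\}}(s_B,t)}{w_i(t)\,G_B(s_B)}.
\end{equation}
Put $f_\delta=1$ whenever this ratio is undefined. That happens only if $\lambda^i(t|\HH^i_t)=0$, which includes the case $i\in B$, or if the history is impossible.

\begin{pn}\label{pn:transfer}
For any continuous family of templates of range $r$, the factor \eqref{eq:f} defines a model of range $r$ that satisfies the conclusion of Theorem~\ref{tm:main}.
\end{pn}

Theorem~\ref{tm:main} follows from Proposition~\ref{pn:transfer} and Lemma~\ref{lm:template}(i).

\section{Theoretical results: The time scale of cross-neuron effects}\label{sec:range}

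Say that a model \emph{realizes} $\zeta$ if \eqref{eq:model} holds with error $o(\delta^{|A|})$, uniformly over offsets, $t\in\mathcal T_a$ and histories. Call a model \emph{homogeneous} if, whenever neuron $i$ has not yet fired and the chain consists of first spikes of their neurons, $f_\delta$ depends only on $i$ and on the labels and lags $t-s_j$ in the chain.

\begin{tm}\label{tm:range}
Suppose Conditions \textup{(A)--(C)} hold.
\begin{itemize}
\item[(a)] If a model of range $r$ realizes $\zeta$, then $\zeta_{ij}(t)\ge1-r$ at every $t\in(0,T)$ with $\lambda^i(t|\varnothing)\lambda^j(t|\varnothing)>0$. Conversely, if $\nu=2$ and $\min_t\zeta_{12}(t)>1-r$, then Theorem~\ref{tm:main} holds with range $r$.
\item[(b)] If $\sum_{\pi\in\PP(A)}\prod_{B\in\pi}n^{|B|-1}\gamma_B(t)>0$ for all $A$ and $t$, then Theorem~\ref{tm:main} holds with range $1/n$. In particular, under \eqref{eq:cone} it holds with every range $r\in(0,1]$.
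\item[(c)] Suppose that the $\zeta_B$ and the $\lambda^i(t|\varnothing)>0$ are constant in $t$. Then $\zeta$ is realized by homogeneous models of arbitrarily small range if and only if \eqref{eq:cone} holds.
\end{itemize}
\end{tm}

Part (a) shows that the range $1$ in Theorem~\ref{tm:main} is the smallest that works for all loglinear models. For two neurons with a constant coefficient, the infimum of the possible ranges is exactly $(1-\zeta_{12})_+$. Parts (b) and (c) give the relation between the two approaches that KKL asked about. Simultaneous spikes produce the same models as cross-neuron effects that are arbitrarily fast relative to the bin width, while effects lasting one bin produce all models.

Like the processes of KKL, ours depend on $\delta$. They remarked that this seemed unavoidable, and the following result confirms it.

\begin{pn}\label{pn:single}
Consider one fixed process with finitely many spikes on $[0,T)$, simultaneous spikes being allowed. Suppose that for $\delta=T2^{-n}\to0$ and offset $0$,
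\[
P^{\{i\}}(t|\Hb_t)=\delta\lb_i+o(\delta),\qquad P^{\{i,j\}}(t|\Hb_t)=o(\delta)\quad(i\ne j),
\]
uniformly over $t$ and histories. Then the neurons are independent, with intensities $\lambda^i$.
\end{pn}

\section{Discussion}\label{sec:discussion}

We have shown that loglinear models with history-dependent main effects and history-free interactions can be interpreted in continuous time for all values of the interactions. Independence is now an interior point of the class, so both sides of a two-sided test of synchrony correspond to point processes. The results also limit what can be inferred about mechanism. An excess of joint spikes in binned data is compatible with exact coincidences and, to the same order of accuracy, with cross-neuron effects alone. A deficit $\zeta_{ij}<1$, with no dependence between adjacent bins, can arise in our framework only if the effects persist for at least $(1-\zeta_{ij})\delta$.

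Our construction establishes existence, and we do not claim that its kernels are physiologically realistic. The constants depend on $\nu$ and on the interactions, and we have not studied ensembles that grow as $\delta\to0$. For three or more neurons, Theorem~\ref{tm:range} bounds the smallest range needed for a given model but does not determine it in general.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:template}]
(i) Here $r=1$. Regard an invariant function as a function on the hyperplane $\{u_{j_0}=0\}$ for some $j_0\in A$, and write $d\bar u$ for Lebesgue measure there. When $|A|=1$, this is a unit point mass. With $\spr(u)=\max_ju_j-\min_ju_j$, integration along $\one$ gives
\[
\int_{Q_m}g\,du=\int\varphi_m\,g\,d\bar u,\qquad\varphi_m(u)=\{1-\spr(u-m)\}_+ ,
\]
for invariant $g$. Call $m\in\ZZ^A$ a \emph{run} if its distinct entries are consecutive integers, and let $n(m)$ be their number. We identify runs that differ by a multiple of $\one$, so there are finitely many. For runs $m$ and $m'$ we have $\varphi_m(m')=1\{m=m'\}$.

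Let $0<\eta<1$. For a run $m$, the open set $\Omega_A\cap\{\spr(u-m)<\eta\}$ is nonempty, since it contains $(1-\epsilon)m$ for small $\epsilon>0$. Let $h_m$ be the uniform probability density on this set with respect to $d\bar u$. For $|A|\ge2$ define $g_A$ recursively by
\[
g_A=\eta+\sum_{\text{runs }m}y_mh_m\quad\text{on }\Omega_A,
\qquad
g_A(u)=\prod_{\text{components }B}g_B(u_B)\quad\text{off }\Omega_A,
\]
where the numbers $y_m$ are to be chosen. Property (T2) is immediate. If $m$ is not a run, its entries skip an integer, so all points of $Q_m$ have a gap greater than $1$ between the same two groups of coordinates. Then (T3) follows from (T2) and induction. For runs, (T3) is the linear system
\begin{equation}\label{eq:system}
\sum_{m'}y_{m'}\int\varphi_mh_{m'}\,d\bar u
=Z[m]-\eta\int_{\Omega_A}\varphi_m\,d\bar u-D_m,
\qquad D_m=\int_{Q_m\setminus\Omega_A}g_A .
\end{equation}
The term $D_m$ involves only proper subsets of $A$, and the matrix of the system tends to the identity as $\eta\to0$. For small $\eta$ the solution is therefore unique, and it is a polynomial in the $Z_B$.

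We claim that
\begin{equation}\label{eq:ylimit}
y_m\to Z[m]/n(m)\qquad\text{as }\eta\to0,
\end{equation}
uniformly for $(Z_B)$ in compact sets. Assume this for all proper subsets $B$ of $A$. Then $g_B1_{\Omega_B}\,d\bar u$ converges weakly to the measure with mass $Z[m']/n(m')$ at each run $m'\in\ZZ^B$. This is also true for singletons.

Split $D_m$ according to the components $B_1,\ldots,B_p$ of $u$, listed from left to right, where $p\ge2$. Write $u_{B_l}=\bar u_l+x_l\one$. The corresponding term is
\[
\int W(\bar u_1,\ldots,\bar u_p)\prod_{l=1}^pg_{B_l}(\bar u_l)1_{\Omega_{B_l}}(\bar u_l)\,d\bar u_l ,
\]
where $W$ is the volume of the set of $(x_1,\ldots,x_p)$ for which $u\in Q_m$ and $\min u_{B_{l+1}}-\max u_{B_l}\ge1$ for all $l$. The function $W$ is continuous and at most $1$, so we need only its values when every $\bar u_l$ is a run.

At such a point $W=0$ unless each $\bar u_l$ equals $m_{B_l}$ up to a multiple of $\one$. In that case we may write $u_{B_l}=m_{B_l}+x_l\one$ with $0\le x_l<1$, and the gap conditions become
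\[
\min m_{B_{l+1}}-\max m_{B_l}+x_{l+1}-x_l\ge1 .
\]
These force $B_1,\ldots,B_p$ to consist of successive groups of $n_1,\ldots,n_p$ levels of $m$. Because $m$ is a run, they then reduce to $x_1\le\cdots\le x_p$, and so $W=1/p!$. Also $\prod_lZ[m_{B_l}]=Z[m]$. With $n=n(m)$ we obtain
\[
D_m\to Z[m]\sum_{p\ge2}\frac1{p!}\sum_{\substack{n_1+\cdots+n_p=n\\ n_l\ge1}}\frac1{n_1\cdots n_p}
=Z[m]\Bigl(1-\frac1n\Bigr).
\]
The last equality holds because the sum over all $p\ge1$ is the coefficient of $z^n$ in $\exp\{-\log(1-z)\}=1/(1-z)$, and the term $p=1$ is $1/n$. The convergence is uniform, since $D_m$ is a polynomial in the lower-order $y$'s whose coefficients converge. Now \eqref{eq:system} gives \eqref{eq:ylimit}.

By Condition (C), the $Z_B(t)$ lie in a compact subset of $(0,\infty)$. Hence one small $\eta$ makes every $y_m$ positive for all $t$. Then $\eta^\nu\le g_A\le\mathrm{const}$, and $g_A$ is continuous in $t$ in the supremum norm.

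(ii) Apply (i) to the positive values obtained from the cumulants $n^{|B|-1}\gamma_B(t)$, and call the resulting template $g'$. Put $g_A(u)=g'_A(nu)$, so that $c_A(u)=c'_A(nu)$. Properties (T1) and (T2) hold with $r=1/n$. The set $nQ_m$ is a union of unit cubes $Q_{m'}$. Exactly $n$ of the indices $m'$ are constant if $m$ is constant, and none is constant otherwise. Therefore
\[
\int_{Q_m}c_A=n^{-|A|}\cdot n\cdot n^{|A|-1}\gamma_A\,1\{m\text{ is constant}\},
\]
which is \eqref{eq:cbox}.

(iii) Take $g_{12}(u)=q(|u_1-u_2|)$ with $q=1$ on $[r,\infty)$. By the formulas in Section~\ref{sec:example}, (T3) is equivalent to
\[
\int_0^rx\,q(x)\,dx=\frac{r^2}2,\qquad\int_0^rq(x)\,dx=r+\frac{\zeta_{12}-1}2 .
\]
On $[0,r)$ let $q=\eta+y_0h_0+y_1h_1$, where $h_0$ and $h_1$ are the uniform densities on $(0,\eta)$ and $(r-\eta,r)$. For small $\eta$ the two equations determine $y_0$ and $y_1$ as affine functions of $\zeta_{12}$. As $\eta\to0$, we have $y_1\to r/2$ and $y_0\to(\zeta_{12}-1+r)/2>0$, uniformly in $t$. Any sufficiently small $\eta$ will do.
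\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:kernel}]
For a bounded, compactly supported function $\psi$ on $\R^A$, write
\[
\psi[m](x)=\int_{Q_m+x\one}\psi,\qquad\Pi\psi(u)=\int_\R\psi(u-x\one)\,dx .
\]
Let $\mathcal M$ be the finite set of normalized $m$ for which $Q_m$ meets $\Omega_A$. It contains $0$. If $\psi$ vanishes off $\Omega_A$, then $\psi[m]=0$ for every normalized $m\notin\mathcal M$.

\emph{Step 1.} We construct $b$, and functions $\psi_m$, $m\in\mathcal M$, that are bounded and compactly supported in $\Omega_A$, such that
\begin{equation}\label{eq:dual}
\psi_m[m']=b\,1\{m'=m\}\qquad\text{for all normalized }m'.
\end{equation}
The $\varphi_m$ above are the linear box splines, and the $\Pi\psi_m$ will be local dual functions for them, a standard device [de Boor, H\"ollig and Riemenschneider (1993)]. We need the stronger property \eqref{eq:dual}, so we give a direct construction.

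Let $k=|A|$ and fix $m\in\mathcal M$. Choose $p\in(0,1)^A$ with distinct coordinates and $m+p\in\Omega_A$. Relabel so that $p_1>\cdots>p_k$. The set
\[
\Sigma=\{u:u_1>\cdots>u_k>u_1-1\}
\]
is open and invariant, and it contains $p$. So there is $\epsilon\in(0,1)$ such that every point within maximum-norm distance $\epsilon$ of the line $p+\R\one$ lies in $\Sigma\cap(\Omega_A-m)$. One $\epsilon$ serves for all of the finitely many pairs $(A,m)$. Let $\rho$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, put $b(x)=\int_x^{x+1}\rho$, and define
\[
\psi(u)=\prod_{j=1}^k\rho(u_j-p_j)
+\sum_{j=1}^k\int_0^{p_j}\rho'(u_j-y)\prod_{i\ne j}\rho(u_i-p_i+p_j-y)\,dy .
\]
This function has compact support within distance $\epsilon$ of the line. The $j$th term of the sum has $j$th marginal $\rho-\rho(\cdot-p_j)$. Its other one-dimensional marginals vanish, because $\int\rho'=0$. Hence every one-dimensional marginal of $\psi$ equals $\rho$.

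For normalized $m'$, the cube $Q_{m'}+x\one$ can meet $\Sigma$ only if $m'$ consists of $j$ ones followed by $k-j$ zeros, with $0\le j<k$. On $\Sigma$, the indicator of this cube is
\[
1\{u_j\ge x+1\}-1\{u_{j+1}\ge x+1\}\quad\text{if }j\ge1,
\qquad
1\{u_k\ge x\}-1\{u_1\ge x+1\}\quad\text{if }j=0 .
\]
Since the marginals are all equal to $\rho$, the integral of $\psi$ over the cube is $0$ in the first case and $b(x)$ in the second. Thus $\psi_m=\psi(\cdot-m)$ satisfies \eqref{eq:dual}.

\emph{Step 2.} Suppress $t$. For a function $F$ on $\R$, let $(F\star\psi)(u)=\int F(y)\psi(u-y\one)\,dy$. With $*$ denoting ordinary convolution,
\[
(F\star\psi)[m]=F*\psi[m],\qquad\Pi(F\star\psi)=\Bigl(\int F\Bigr)\Pi\psi .
\]
Fix $j_0\in A$ and put $\kappa_0=c_A1\{0\le u_{j_0}<1\}$ and $F_m=\kappa_0[m]$. These functions are bounded and compactly supported, and $\Pi\kappa_0=c_A$. By \eqref{eq:cbox}, $\int F_m=\int_{Q_m}c_A=\gamma_A1\{m=0\}$. Define
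\[
\kappa_A=b\star\kappa_0-\sum_{m\in\mathcal M}F_m\star\psi_m+\gamma_A\psi_0 .
\]
Then $\Pi\kappa_A=c_A-\gamma_A\Pi\psi_0+\gamma_A\Pi\psi_0=c_A$, which is \eqref{eq:k1}. For $m\in\mathcal M$,
\[
\kappa_A[m]=b*F_m-F_m*b+\gamma_Ab\,1\{m=0\},
\]
which is \eqref{eq:k2}. Each term of $\kappa_A$ vanishes off $\Omega_A$ and off a fixed cube, so \eqref{eq:k2} also holds for $m\notin\mathcal M$. Finally, $\gamma_A=\int_{Q_0}c_A$, so $c_A\mapsto\kappa_A$ is linear and bounded in the supremum norm. This gives continuity in $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:G}]
Since $\Gamma_B(s)=0$ unless $s/\delta\in\Omega_B$, no block crossing a gap of length $r\delta$ contributes to $G_A$. This proves (i).

By \eqref{eq:k2}, for $|B|\ge2$ the integral of $\Gamma_B$ over a product of bins from one grid is zero unless the bins all coincide. When they coincide,
\begin{equation}\label{eq:samebin}
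\int_{[t,t+\delta)^B}\Gamma_B
=\delta^{|B|}\int\gamma_B(t-\delta y)\prod_{j\in B}v_j(t-\delta y)\,b(y)\,dy .
\end{equation}
Only partitions that refine $\{B_1,\ldots,B_n\}$ therefore contribute to the integral in (iii), and their sum factorizes as stated.

For (ii), part (i) allows us to assume $s/\delta\in\Omega_A$. Let $x_0=\min_js_j$, take $K\ge2LR$, and put $\epsilon=LR/(K-LR)\le1$. The integrand defining $\Gamma_B(s_B)$ vanishes unless $|s_j-x|\le R\delta$ for all $j\in B$. For such $x$ we have $|x-x_0|\le(R+\nu)\delta$ and
\begin{equation}\label{eq:vw}
|v_j(x)-v_j(s_j)|\le\epsilon\,w_j(s_j).
\end{equation}
To see \eqref{eq:vw}, note that if $w_j(s_j)\le(K-LR)\delta$, then $v_j(x)=v_j(s_j)=0$. Otherwise the left side is at most $LR\delta\le\epsilon w_j(s_j)$.

If some $w_j(s_j)=0$, then \eqref{eq:vw} shows that every block containing $j$ contributes zero, so $G_A(s)=0$. Otherwise put $\chi_j=v_j(s_j)/w_j(s_j)\in[0,1]$. By \eqref{eq:vw}, \eqref{eq:k1} and the uniform continuity of $x\mapsto\kappa^x_B$,
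\[
\frac{\Gamma_B(s_B)}{\prod_{j\in B}w_j(s_j)}=c^{x_0}_B(s_B/\delta)\prod_{j\in B}\chi_j+O(\epsilon)+o(1),\qquad|B|\ge2 .
\]
Here $o(1)$ refers to $\delta\to0$, and both error terms are uniform in $s$, $K$ and the $w_j$. For singletons the ratio is $1=\chi_j+(1-\chi_j)$. Summing over partitions gives
\[
\frac{G_A(s)}{\prod_{j\in A}w_j(s_j)}
=\sum_{S\subseteq A}g^{x_0}_S(s_S/\delta)\prod_{j\in S}\chi_j\prod_{j\in A\setminus S}(1-\chi_j)+O(\epsilon)+o(1).
\]
The sum is a convex combination of values of the templates. By (T1) and continuity in $t$, it lies between two positive constants. Choosing $K$ large and then $\delta$ small proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:transfer}]
Requirement (R1) follows from Lemma~\ref{lm:G}(ii), with $M=M_0^2$, and (R2) is clear from \eqref{eq:f}. The intensities are bounded and predictable, so they define a regular point process.

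Fix a grid, a point $t\in\mathcal T_a$ and a binned history $\Hb_t$ of positive probability. Let $[\sigma,t)$ be the longest stretch of nonempty bins ending at $t$, with $\sigma=t$ if there is none. Restarting at the last empty bin is also used by Cessac, Le Ny and L\"ocherbach (2017). By (A), the stretch has at most $\nu$ bins. By the definition of $\mathcal T_a$, it does not include a short initial bin. There is no spike in $[\sigma-\delta,\sigma)$, so no chain from time $\sigma$ onward contains a spike before $\sigma$. Also, each neuron fires at most once in $[\sigma,t+\delta)$.

Let $S$ be the set of neurons that fire in $[\sigma,t)$. If $A$ meets $S$, then $P^A(t|\Hb_t)=0$ and $\prod_{i\in A}\lb_i=0$ by (A), so \eqref{eq:main} holds. Assume from now on that $A\cap S=\varnothing$.

Condition on an exact history $\HH_\sigma$ consistent with $\Hb_t$, and let $w_j$ be determined by $\HH^j_\sigma$. These are the functions used in \eqref{eq:f} for every spike in $[\sigma,t+\delta)$. Along each chain, the product of the intensities in \eqref{eq:lik} telescopes. Lemma~\ref{lm:G}(i) then combines the different chains. So, for $\tau\le t+\delta$, the density for exactly the neurons of a set $U$ to fire in $[\sigma,\tau)$, at times $s_U$, is $G_U(s_U)\{1+O(\delta)\}$. The $O(\delta)$ is uniform, and $G_U\ge0$.

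Let $J$ be the integral of $G_S$ over the bins in which the neurons of $S$ were observed. Given $\HH_\sigma$, the observed pattern on $[\sigma,t)$ has probability $J\{1+O(\delta)\}$, and we may assume $J>0$. By Lemma~\ref{lm:G}(iii), the probability of that pattern followed by spikes of exactly the neurons $A'\subseteq V\setminus S$ in $[t,t+\delta)$ is $J\,I_{A'}(t)\{1+O(\delta)\}$. The factor $J$ cancels exactly, however small it is. Therefore
\begin{equation}\label{eq:ratio}
P^A(t|\HH_\sigma,\Hb_t)=\{1+O(\delta)\}\sum_{A\subseteq A'\subseteq V\setminus S}I_{A'}(t).
\end{equation}

It remains to evaluate $I_{A'}(t)$. For $j\notin S$ we have $\HH^j_\sigma=\HH^j_t$, and binning moves each spike by less than $\delta$. By (B), both $w_j(x)$ and $v_j(x)$ are within $(K+3L)\delta$ of $\lb_j$ when $|x-t|\le2\delta$. We use two elementary facts:
\begin{gather}
\Bigl|\prod_{j\in B}z_j-\prod_{j\in B}\lb_j\Bigr|=O(\Delta_B)\quad\text{if all }z_j=\lb_j+O(\delta),\label{eq:el1}\\
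\delta\prod_{j\in B}(\lb_j+\delta)\le(\Lambda+\delta)\Delta_B .\label{eq:el2}
\end{gather}
The first follows by expanding the product. The second holds because $\Delta_B\ge\delta\prod_{j\ne j_0}(\lb_j+\delta)$ for any $j_0\in B$. Since $\gamma_B$ is Lipschitz, \eqref{eq:samebin}, \eqref{eq:el1} and \eqref{eq:el2} give
\[
\int_{[t,t+\delta)^B}\Gamma_B=\delta^{|B|}\Bigl\{\gamma_B(t)\prod_{j\in B}\lb_j+O(\Delta_B)\Bigr\}
\]
for $B\subseteq V\setminus S$ with $|B|\ge2$. The same formula holds for singletons, directly from $\Gamma_{\{j\}}=w_j$. For every $\pi\in\PP(A)$,
\[
\prod_{B\in\pi}\Bigl(\prod_{j\in B}\lb_j+\Delta_B\Bigr)-\prod_{j\in A}\lb_j=\Delta_A .
\]
Multiplying over blocks and summing with \eqref{eq:gamma}, we obtain
\[
I_A(t)=\delta^{|A|}\Bigl\{Z_A(t)\prod_{j\in A}\lb_j+O(\Delta_A)\Bigr\}.
\]
For $A'\supsetneq A$, the same formula gives $I_{A'}(t)=O\{\delta^{|A|+1}\prod_{j\in A}(\lb_j+\delta)\}$. By \eqref{eq:el2} this is $O(\delta^{|A|}\Delta_A)$, and so is the effect of the factor $1+O(\delta)$ in \eqref{eq:ratio}. Thus \eqref{eq:main} holds given $(\HH_\sigma,\Hb_t)$, with a constant that does not depend on the grid, on $t$ or on the history. Averaging over $\HH_\sigma$ given $\Hb_t$ completes the proof.
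\end{proof}

\begin{proof}[Proof of Corollary~\ref{cy:coef}]
Let $\ell=\min_{i\in A}\lb_i\ge\delta$. For nonempty $B\subseteq A$ we have $\Delta_B\le2^\nu(\delta/\ell)\prod_{i\in B}\lb_i$. When $\ell/\delta$ is large enough, \eqref{eq:main} therefore gives
\[
\log\{\delta^{-|B|}P^B(t|\Hb_t)\}=\log Z_B(t)+\sum_{i\in B}\log\lb_i+O(\delta/\ell).
\]
Multiply by $(-1)^{|A\setminus B|}$ and sum over $B$. The left side becomes $\log\zeta_A(t|\Hb_t)$. On the right, the terms $\log\lb_i$ cancel because $|A|\ge2$, leaving $\log\zeta_A(t)+O(\delta/\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:range}]
The existence statements in (a) and (b) follow from Lemma~\ref{lm:template} and Proposition~\ref{pn:transfer}. Under \eqref{eq:cone}, the sums in (b) are at least $1$ for every $n$. In the setting of (c), the kernels are constant in $t$, and the functions $w_j$ attached to first spikes are constant. The corresponding $G_A$ are then invariant, so \eqref{eq:f} is homogeneous. It remains to prove the two necessity statements.

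Suppose a model of range $r$ realizes $\zeta$. Fix $t_0\in(0,T)$, a set $A$ with $\ell_j=\lambda^j(t_0|\varnothing)>0$ for all $j\in A$, and an integer $N\ge3$. For $u\in[0,N+2]^A$, consider the configuration in which the only spikes so far are those of the neurons $j\in A$ at times $t_0+\delta u_j$. Let $J_\delta(u)\le M^{|A|}$ be the product of the factors $f_\delta$ at these spikes.

Take $x\in[0,N]$ and a normalized $m\in\{0,1\}^A$. Use the grid through $t_0+x\delta$, and condition on there being no spike before that time. Consider the event that, in the next two bins, each $j\in A$ fires in the bin indexed by $m_j$ and no other spike occurs. By \eqref{eq:lik}, its probability is
\[
\delta^{|A|}\Bigl\{\int_{Q_m+x\one}J_\delta+o(1)\Bigr\}\prod_{j\in A}\ell_j .
\]
On the other hand, the model realizes $\zeta$. By inclusion and exclusion, the conditional probability that exactly the neurons of $B$ fire in a bin is $\delta^{|B|}\{Z_B\prod_{j\in B}\lb_j+o(1)\}$, where $Z_\varnothing=1$. Multiplying over the two bins and comparing, we find
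\begin{equation}\label{eq:necessary}
\int_{Q_m+x\one}J_\delta\to Z[m]\qquad\text{as }\delta\to0,\text{ uniformly in }x\in[0,N],
\end{equation}
where $Z$ is evaluated at $t_0$.

(a) Let $A=\{i,j\}$, $d=|u_i-u_j|$ and $E=J_\delta-1$. Then $E$ is bounded, $E\ge-1$, and $E=0$ for $d\ge r$ by (R2). From \eqref{eq:necessary},
\[
\int_{[x,x+1)^2}E=\zeta_{ij}(t_0)-1+o(1),\qquad\int_{\min u<x+1\le\max u}E=o(1).
\]
Integrate both relations over $x\in[0,N]$. A point of $U=\{u:d<r,\ 1\le\min u\le N-1\}$ receives weight $1-d$ in the first integral and weight $d$ in the second. The other contributing points fill a region whose area is bounded independently of $N$. Taking $\delta$ small for each $N$, we get
\[
N\{\zeta_{ij}(t_0)-1\}=\int_U(1-d)E+O(1),\qquad0=\int_Ud\,E+O(1),
\]
with $O(1)$ uniform in $N$. Subtract $(1-r)/r$ times the second relation from the first. Since $1-d/r\ge0$ on $U$ and $E\ge-1$,
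\[
N\{\zeta_{ij}(t_0)-1\}=\int_U(1-d/r)E+O(1)\ge-(N-2)r+O(1).
\]
Dividing by $N$ and letting $N\to\infty$ gives $\zeta_{ij}(t_0)\ge1-r$.

(c) Suppose that the model is homogeneous and $\nu r<1$. Then $J_\delta(u)$ is a product, over the components $B$ of $u$, of nonnegative invariant functions $J_{\delta,B}(u_B)$. These do not depend on $A$, and they equal $1$ for singletons. Put $\mu_B=\int_{\Omega_B}J_{\delta,B}\,d\bar u\ge0$.

Consider $p$ components of fixed shapes, with spreads $d_1,\ldots,d_p$. Their total spread is at most $(|A|-p)r$. The translations that place them all in $[0,1)$, separated by gaps of at least $r$, have volume
\[
\Bigl\{1-\sum_ld_l-(p-1)r\Bigr\}^p\in[(1-\nu r)^\nu,1].
\]
Consequently
\[
(1-\nu r)^\nu\sum_{\pi\in\PP(A)}\prod_{B\in\pi}\mu_B\le\int_{Q_0}J_\delta\le\sum_{\pi\in\PP(A)}\prod_{B\in\pi}\mu_B .
\]
Now take such models with ranges $r_n\to0$. By \eqref{eq:necessary}, we can choose $\delta_n$ so that the middle term is within $1/n$ of $Z_A$ for every $A$. Then $\sum_\pi\prod_{B\in\pi}\mu_B\to Z_A$ for every $A$. Induction on $|A|$ and \eqref{eq:gamma} give $\mu_A\to\gamma_A$, so $\gamma_A\ge0$.
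\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:single}]
Let $P$ be the law of the given process, and let $P_0$ be the law of independent neurons with intensities $\lambda^i$. The template $g_A\equiv1$ gives $f_\delta\equiv1$, so by Proposition~\ref{pn:transfer} the law $P_0$ satisfies the same two estimates as $P$. Given a common binned history, the two distributions of the next bin therefore differ by $o(\delta)$ in total variation. Coupling the $T/\delta$ bins one at a time shows that the laws of the binned data differ by $o(1)$.

The $\sigma$-fields of the binned data increase along $\delta=T2^{-n}$, and together they generate the $\sigma$-field of the spike trains. The total variation distances thus increase to the distance between $P$ and $P_0$, which must be zero.
\end{proof}

\end{document}
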